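\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\epath}{\varepsilon_{\mathrm{path}}}
\DeclareMathOperator{\KL}{KL}

\title{Temperature Annealing without Coverage:\\ A Square-Root Law for Soft Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temperature annealing can replace Bellman completeness in KL-regularized control, provided that the function class represents the soft-optimal \(Q\)-functions along the cooling path and the data provide coverage. We determine what annealing achieves when no coverage is given and the learner must collect its own trajectories. Consider discounted problems with returns in \([0,1]\), linear features, and target temperature \(\tau\). If only the target \(Q\)-function is linear, the minimax number of episodes is \(\exp\{\widetilde\Theta(1/\tau)\}\). If the soft-optimal \(Q\)-function is linear at every temperature, it is \(\exp\{\widetilde\Theta(1/\sqrt\tau)\}\). More generally, for any finite set of realizable temperatures it is \(\exp\{\widetilde\Theta(\Delta+1/\sqrt\tau)\}\), where \(\Delta\) is the largest gap between consecutive inverse temperatures. The upper bound comes from a recursive method that reheats whenever it finds an unfamiliar feature direction. It needs no completeness, coverage, margin, or simulator. The lower bound uses two-action problems whose entire temperature path is exactly linear in polynomial dimension. With resets to visited states, the same problems can be solved with polynomially many samples.
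\end{abstract}

\section{Introduction}

Regression-based reinforcement learning is usually analyzed under Bellman completeness, which asks that the fitted class be closed under Bellman updates \citep{munos}. One would prefer to assume only that the class contains the solution. For unregularized control this is insufficient: exponentially many samples may be needed even when the optimal \(Q\)-function is linear \citep{was,wwk}.

\citet{vdlk} proposed an alternative for KL-regularized, or soft, control. They require the class to approximate the soft-optimal \(Q\)-functions along a decreasing sequence of temperatures, and they show that occupancy-reweighted fitted \(Q\)-iteration can follow this path from any initialization. Path realizability has two advantages over completeness. It is preserved when the class grows, and it places no restriction on the dynamics, since in any problem \(J\) suitable features represent \(J\) temperatures.

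Their guarantee also assumes that exploration has been solved. The data distribution must control the supremum norm on the class through an interpolation inequality, and the estimated occupancy ratios must be bounded and accurate. It is natural to hope that a learner who can collect trajectories needs neither condition. Policies at neighboring temperatures are close, so each stage might generate the coverage that the next one requires. Path realizability alone would then be enough for efficient learning.

We show that this hope fails, although annealing still gives a large gain. Write \(\beta_\star\) for the inverse target temperature, measured relative to the range of the returns. Realizability of the path reduces the minimax number of episodes
\[
\text{from}\quad \exp\{\widetilde\Theta(\beta_\star)\}
\quad\text{to}\quad \exp\{\widetilde\Theta(\sqrt{\beta_\star})\}.
\]
The square root balances two costs. Crossing a gap of length \(\Delta\) in inverse temperature costs \(\exp\{\widetilde O(\Delta)\}\) trajectories. Each additional stage may also require returning to a rare set of states, and the probabilities of these returns multiply across stages. The main difficulty is to show that the second cost is unavoidable for every learner.

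\textbf{Contributions.}
\begin{enumerate}[leftmargin=1.5em,itemsep=2pt,topsep=2pt]
\item \textbf{Annealing without coverage.} Given \(J\) realizable inverse temperatures with largest gap \(\Delta\), a recursive method finds a near-optimal policy from \(\exp\{\widetilde O(J+\Delta)\}\) episodes. The bound does not depend on the number of actions or on the reference policy, and it tolerates inverse-polynomial misspecification (Theorem~\ref{thm:upper}).
\item \textbf{A lower bound under realizability of the whole path.} Every learner needs \(\exp\{\Omega(\sqrt{\beta_\star})\}\) episodes on a family of two-action problems whose soft-optimal \(Q\)-function is exactly linear at every positive temperature (Theorem~\ref{thm:path}).
\item \textbf{The complexity of every schedule.} For any finite set of realizable temperatures, the exponent is \(\widetilde\Theta(\Delta+\sqrt{\beta_\star})\) (Theorem~\ref{thm:law}). Up to logarithmic factors, \(\sqrt{\beta_\star}\) temperatures are therefore necessary and sufficient for the best possible exponent.
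\end{enumerate}

\subsection{Related Work}

\textbf{Soft control under realizability.}
The closest work is \citet{vdlk}, from which we take the path assumption and the idea of following it. \citet{fmr} show that, in finite-horizon problems, a linear soft-optimal \(Q\)-function can be learned efficiently with resets. \citet{liu} shows that trajectories of the reference policy cover those of the soft-optimal policy up to a power law with exponent \(1+O(\beta_\star)\). Our Lemma~\ref{lem:cover} is a version of that result for two temperatures. Used directly, such coverage gives bounds exponential in \(\beta_\star\). We know of no earlier bound, upper or lower, that identifies the value of path realizability with neither resets nor coverage.

\textbf{Exploration with linear features.}
Polynomial trajectory complexity is known under linear completeness \citep{zanette} and when the \(Q\)-functions of all policies are linear \citep{wgs}. Our method uses the explore-or-exploit principle of \citet{ks} and the elliptical known sets of \citet{pcpg} and \citet{yin}. Recursive calls triggered by distribution shift appear in \citet{du}, where the recursion runs over time steps. Ours runs over temperatures, so its depth does not depend on the horizon.

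\textbf{Lower bounds.}
Exponential lower bounds for an unregularized linear optimal \(Q\)-function were proved by \citet{was} and \citet{wwk} with exponentially many actions, and by \citet{wsg} with polynomially many. We borrow two devices from this literature: a hidden vector that is nearly orthogonal to what the learner sees, and random termination that conceals the last layer. Those constructions satisfy one Bellman equation, whereas ours must satisfy a continuum of them with a single transition kernel. Our construction also exploits multiple solutions of a Riccati equation, a classical phenomenon whose effect on learning is studied by \citet{you}. \citet{mehta} give related examples for projected Bellman equations.

\section{Preliminaries}

\subsection{Soft Control}

Consider a Markov decision process (MDP) with standard Borel state space, finite action set, kernel \(P\), initial state \(s_0\), and discount \(\gamma\in[1/2,1)\). Put \(H:=1/(1-\gamma)\). Rewards lie in \([0,1-\gamma]\) and have conditional mean \(\bar r\), so returns lie in \([0,1]\). The reference policy \(\piref\) gives every action positive probability. For \(\tau>0\), define
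\[
V_{\tau,Q}(s):=\tau\log\sum_a\piref(a\mid s)e^{Q(s,a)/\tau},
\qquad
\pi_{\tau,Q}(a\mid s):=\piref(a\mid s)e^{\{Q(s,a)-V_{\tau,Q}(s)\}/\tau}.
\]
Let \(Q^\star_\tau\) be the unique bounded solution of \(Q=\bar r+\gamma PV_{\tau,Q}\), with induced value \(V^\star_\tau\) and policy \(\pi^\star_\tau\). The regularized value of a stationary policy \(\pi\) is
\[
V^\pi_\tau(s):=\E_{\pi,s}\sum_{t\ge0}\gamma^t\Bigl\{R_t-\tau\log\frac{\pi(A_t\mid S_t)}{\piref(A_t\mid S_t)}\Bigr\},
\qquad Q^\pi_\tau:=\bar r+\gamma PV^\pi_\tau .
\]
Telescoping the Bellman equation gives the standard identity
\begin{equation}\label{eq:pdl}
V^\star_\tau(s)-V^\pi_\tau(s)=\tau\,\E_{\pi,s}\sum_{t\ge0}\gamma^t\KL\{\pi(\cdot\mid S_t)\,\|\,\pi^\star_\tau(\cdot\mid S_t)\}.
\end{equation}
For an inverse temperature \(\beta=1/\tau\), the \emph{scaled} function \(W_\beta:=\beta Q^\star_{1/\beta}\) is the unique bounded solution of
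\begin{equation}\label{eq:scaled}
W=\beta\bar r+\gamma PV_{1,W}.
\end{equation}
At \(\beta=0\) the solution is \(W_0=0\), and the associated policy is \(\piref\).

\subsection{Realizability and the Learning Problem}

Fix a target \(\beta_\star=1/\tau_\star\ge1\) and a set \(\mathcal I\subseteq(0,\infty)\) containing \(\beta_\star\).
\begin{enumerate}[label=\textbf{C\arabic*)},ref=C\arabic*,leftmargin=2.5em]
\item\label{c1} \textbf{Bounded features.} The features \(\phi(s,a)\in\R^d\) satisfy \(\|\phi(s,a)\|_2\le1\). The parameter set is \(\Theta:=\{\theta:\|\theta\|_2\le B\}\), where \(B\ge1\).
\item\label{c2} \textbf{Realizability on \(\mathcal I\).} For each \(\beta\in\mathcal I\), some \(\theta\in\Theta\) satisfies \(\|Q^\star_{1/\beta}-\phi^\top\theta\|_\infty\le\epath\).
\end{enumerate}
The \emph{whole path} is \(\mathcal I=(0,\infty)\). A \emph{ladder} is a finite set of rungs \(\beta_1<\dots<\beta_J=\beta_\star\). With \(\beta_0:=0\), its largest gap is \(\Delta:=\max_j(\beta_j-\beta_{j-1})\).

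The learner knows \(\mathcal I,\beta_\star,d,B,\gamma\). Every episode starts at \(s_0\). At each visited state the learner sees the state, its features, and its reference probabilities. It then chooses an action and observes the reward and next state, or it ends the episode. The state space is not given to the learner and need contain only reachable states.

For \(\varepsilon\in(0,1]\), call \(\pi\) \emph{\(\varepsilon\)-optimal} if \(V^\star_{\tau_\star}(s_0)-V^\pi_{\tau_\star}(s_0)\le\varepsilon\). Let \(N(\mathcal I)\) be the least number of episodes with which some learner returns an \(\varepsilon\)-optimal policy with probability at least \(2/3\), on every problem satisfying Conditions~\ref{c1}--\ref{c2} with \(\epath=0\). Put
\[
\iota:=\log(2dBH\beta_\star/\varepsilon).
\]
A tilde on \(O\) or \(\Theta\) hides factors of \(\iota\) and \(\log(8J)\).

\section{Recursive Annealing}\label{sec:alg}

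Fix a ladder and a failure probability \(\eta\in(0,1)\). Write \(\tau_j:=1/\beta_j\), \(\pi_{j,\theta}:=\pi_{\tau_j,\phi^\top\theta}\), and \(\pi_{0,\theta}:=\piref\).

To solve rung \(j\), the method follows its estimate of the policy at rung \(j-1\) and evaluates candidate policies by importance weighting. This is reliable on states where the estimate is accurate. If some candidate often leaves those states, the method first solves rung \(j-1\) from the points of departure. It uses the constants
\begin{gather*}
\kappa:=\frac1{\beta_\star H},\quad
\lambda:=\frac{\kappa^2}{4B^2},\quad
K:=\lceil2d\log_2(2/\lambda)\rceil,\quad
\alpha:=\frac{\kappa}{2\sqrt K},\quad
q:=\frac{\varepsilon\alpha^2}{200B^2H},\\
\ell:=\lceil\log_2(1/q)\rceil,\quad
M:=e^{(3\Delta+7)\ell},\quad
n:=\Bigl\lceil\frac{32dM^2}{q^2}\log\frac{24d|\mathcal N|J(K+1)}{\eta}\Bigr\rceil,
\end{gather*}
where \(\mathcal N\subseteq\Theta\) is a \((q\kappa/4)\)-net of \(\Theta\) of size at most \(\{12B/(q\kappa)\}^d\).

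\textbf{Rollouts.}
A rollout of \(\pi\) from a pair \((S_0,A_0)\) draws an independent lifetime \(T\) with \(\Pr(T\ge t)=\gamma^t\). It plays \(A_0\) and then \(A_t\sim\pi(\cdot\mid S_t)\) for \(1\le t\le T\). Define
\[
Y_{j,\theta}:=H\Bigl\{R_T-\mathbf 1(T\ge1)\,\tau_j\log\frac{\pi_{j,\theta}(A_T\mid S_T)}{\piref(A_T\mid S_T)}\Bigr\},
\qquad X_{j,\theta}:=\frac12+\frac{Y_{j,\theta}}{6BH}.
\]
Then \(|Y_{j,\theta}|\le3BH\) and \(X_{j,\theta}\in[0,1]\). Under \(\pi_{j,\theta}\), the mean of \(Y_{j,\theta}\) is \(Q^{\pi_{j,\theta}}_{\tau_j}(S_0,A_0)\).

\textbf{Samplers.}
A sampler \(\nu\) is a fixed procedure that begins an episode and either fails or halts at a state with a designated, unplayed action. We also write \(\nu\) for the law of this pair given success. A \emph{batch} from \(\nu\) repeats the sampler until it has succeeded \(n\) times, and continues each successful episode with a rollout. The method aborts if a batch needs more than \(\lceil2nq^{-J}\rceil\) episodes. The initial sampler \(\nu_\circ\) always returns a fictitious pair with reward zero and successor \(s_0\).

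\textbf{The recursion.}
Each rung has a matrix \(\Sigma_j\), initially \(\lambda I\), and a confidence set \(\Theta_j\), initially \(\Theta\). These persist across calls. The method outputs \(\pi_{J,\theta}\), where \(\theta=\textsc{Solve}(J,\nu_\circ)\) and \(\textsc{Solve}(j,\nu)\) proceeds as follows.
\begin{enumerate}[leftmargin=1.5em,itemsep=2pt]
\item Let \(\bar\theta\) be the element of \(\Theta_{j-1}\) of least norm, aborting if the set is empty. Call \(s\) \emph{known} if \(j=1\) or \(\max_a\|\phi(s,a)\|_{\Sigma_{j-1}^{-1}}\le1\). A rollout \emph{escapes} if some \(S_t\) with \(1\le t\le T\) is not known.
\item Collect a \emph{search batch} from \(\nu\) with rollouts of \(\pi_{j-1,\bar\theta}\), stopping each rollout if it escapes. For \(\theta\in\mathcal N\), let \(L_\theta\) be the product of \(\pi_{j,\theta}/\pi_{j-1,\bar\theta}\) over the actions drawn before the rollout stops. Compute the batch averages
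\[
\widehat p(\theta)\ \text{ of }\ L_\theta\mathbf 1(L_\theta\le M,\ \text{escape}),
\qquad
\widehat v(\theta)\ \text{ of }\ L_\theta X_{j,\theta}\mathbf 1(L_\theta\le M,\ \text{no escape}).
\]
\item If \(\max_\theta\widehat p(\theta)\le2q\), return a maximizer of \(\widehat v\).
\item Otherwise \emph{reheat}. Choose \(\theta\) with \(\widehat p(\theta)>2q\). Define a sampler \(\nu'\) that runs \(\nu\) and, on success, a rollout of \(\pi_{j,\theta}\). It succeeds if the rollout escapes. In that case it halts at the first unknown state and designates an action with \(\|\phi\|_{\Sigma_{j-1}^{-1}}>1\). Set \(\theta':=\textsc{Solve}(j-1,\nu')\).
\item Collect a \emph{regression batch} from \(\nu'\) with rollouts of \(\pi_{j-1,\theta'}\). Regress \(Y_{j-1,\theta'}\) on the initial features \(\phi_1,\dots,\phi_n\) by least squares over \(\Theta\), obtaining \(\widehat\theta\). Put \(\widehat\Sigma:=n^{-1}\sum_i\phi_i\phi_i^\top\), update
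\[
\Sigma_{j-1}\leftarrow\Sigma_{j-1}+\widehat\Sigma,
\qquad
\Theta_{j-1}\leftarrow\{\vartheta\in\Theta_{j-1}:\|\vartheta-\widehat\theta\|_{\widehat\Sigma}\le\alpha\},
\]
and return to Step~1.
\end{enumerate}
The regression in Step~5 is conditional on escape. Its required accuracy is therefore the same at every rung, however rare the states involved. Rarity affects only the number of episodes needed to fill a batch.

\section{Finite-Sample Guarantees}

\begin{theorem}[Annealing without coverage]\label{thm:upper}
Assume Conditions~\ref{c1}--\ref{c2} on a ladder with \(J\) rungs and largest gap \(\Delta\), with \(\epath\le\varepsilon/(3200KB^2\beta_\star^3H^4)\). There is an absolute constant \(C\) such that the following hold.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item With probability at least \(1-\eta\), recursive annealing returns an \(\varepsilon\)-optimal policy. It uses at most
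\[
\exp\{C(J+\Delta)\iota\}\log(2/\eta)
\]
episodes, each of expected length at most \(JH\).
\item If the learner may reset to visited states, then \(J\exp\{C(1+\Delta)\iota\}\log(2J/\eta)\) rollouts suffice for the same guarantee.
\end{enumerate}
\end{theorem}

When the whole path is realizable, we may choose the ladder. Taking \(\lceil\sqrt{\beta_\star}\rceil\) equally spaced rungs in part~(a) gives \(\exp\{O(\sqrt{\beta_\star}\,\iota)\}\) episodes. Taking \(\lceil\beta_\star\rceil\) equally spaced rungs in part~(b) gives a polynomial bound. The next section shows that this difference is inherent.

\section{Lower Bounds and the Square-Root Law}

The lower bounds hold when the other parameters are at least polynomial in \(\beta_\star\). We have not optimized the powers.
\begin{enumerate}[label=\textbf{L\arabic*)},ref=L\arabic*,leftmargin=2.5em]
\item\label{l1} \textbf{Parameter range.} The target \(\beta_\star\) exceeds an absolute constant, \(\min\{d,B,H\}\ge\beta_\star^{14}\), and \(\varepsilon\le\tau_\star/100\).
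\end{enumerate}
By \eqref{eq:pdl}, accuracy of order \(\tau_\star\) corresponds to constant KL divergence from the soft-optimal policy.

\subsection{Realizability of the Whole Path}

\begin{theorem}[Lower bound for the whole path]\label{thm:path}
Under Condition~\ref{l1}, there is an absolute constant \(c>0\) such that
\[
N\bigl((0,\infty)\bigr)\ge\exp(c\sqrt{\beta_\star}).
\]
The bound holds on problems with two actions, known deterministic rewards, and \(\log(1/\piref)\le\beta_\star+1\).
\end{theorem}

Here is an informal description. The state carries a level \(k\) and a vector \(x\). A hidden sign vector \(w\) enters the scaled \(Q\)-function through the term \(A_k(\beta)\langle x,w\rangle^2/2\). The Bellman equation reduces to the Riccati recursion
\[
A_k=(1-h)A_{k+1}+hA_{k+1}^2,
\]
which has fixed points zero and one. As the temperature falls, a front separating these two values travels from the last level toward the initial state. Every position of the front is represented by the same features.

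The learner obtains appreciable information about \(w\) only by surviving to the last level or by making \(\langle x,w\rangle^2\) of order \(D\). Both events have probability about \(e^{-D}\). The front has height of order \(D\), and \(W_\beta\) is \(1\)-Lipschitz in \(\beta\), so moving the front by its own width takes order \(D\) units of inverse temperature. It must move order \(D\) widths. This gives \(\beta_\star\asymp D^2\).

\subsection{Arbitrary Ladders}

\begin{theorem}[The square-root law]\label{thm:law}
Under Condition~\ref{l1}, there are absolute constants \(c,C>0\) such that
\[
c\sqrt{\beta_\star}\le\log N\bigl((0,\infty)\bigr)\le C\sqrt{\beta_\star}\,\iota,
\]
and every ladder \(\mathcal I\) with \(J\) rungs and largest gap \(\Delta\) satisfies
\[
c\Bigl\{\sqrt{\beta_\star}+\frac{\Delta}{\log(8J)}\Bigr\}
\le\log N(\mathcal I)\le C\bigl(\sqrt{\beta_\star}+\Delta\bigr)\iota .
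\]
\end{theorem}

Realizability at the target alone is the case \(J=1\), for which the exponent is \(\widetilde\Theta(\beta_\star)\). The best ladder with \(J\) rungs has exponent \(\widetilde\Theta(\beta_\star/J+\sqrt{\beta_\star})\). Additional temperatures therefore help until there are about \(\sqrt{\beta_\star}\) of them. A geometric schedule, as used by \citet{vdlk}, also attains the best exponent up to logarithmic factors if it starts at \(\beta_1=1\) and has this many rungs.

\section{Discussion}

Path realizability supplies part of the coverage that annealing needs. It reduces the exponent of the sample complexity to its square root, and Theorem~\ref{thm:path} shows that no reweighting, exploration rule, or cooling schedule can do substantially better. A polynomial guarantee requires a further resource, such as resets or the coverage conditions of \citet{vdlk}.

The results have three main limitations. The upper and lower exponents differ by logarithmic factors. The upper bound concerns samples only, since searching \(\mathcal N\) takes time exponential in \(d\). Finally, the lower bounds use a nonuniform reference policy and accuracy proportional to the temperature. We do not know whether they persist for a uniform reference policy on two actions, or at constant accuracy.

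\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper}. Appendix~\ref{app:tools} develops two analytic tools, and Appendix~\ref{app:family} uses them to build hard problems from a sequence of amplitudes \(A_k\). Appendix~\ref{app:waves} chooses the amplitudes and proves Theorems~\ref{thm:path} and~\ref{thm:law}.

\section{Analysis of Recursive Annealing}\label{app:upper}

Write \(Q_j^\star\) and \(\pi_j^\star\) for the soft-optimal \(Q\)-function and policy at rung \(j\), with \(\pi_0^\star:=\piref\). Let \(\theta_j\) be a parameter from Condition~\ref{c2}. The hypothesis of Theorem~\ref{thm:upper} reads \(\epath\le q\kappa/4\). We use the following elementary fact: if \(|Q-Q'|\le u\) at a state, then \(|\log(\pi_{\tau,Q}/\pi_{\tau,Q'})|\le2u/\tau\) there.

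\subsection{Coverage between Adjacent Rungs}

\begin{lemma}[Likelihood ratios between rungs]\label{lem:cover}
Consider a rollout of \(\pi_j^\star\) from any pair, and let
\(L_t^\star:=\prod_{u=1}^{t\wedge T}\pi_j^\star(A_u\mid S_u)/\pi_{j-1}^\star(A_u\mid S_u)\). For every integer \(k\ge1\),
\[
\Pr\Bigl\{\sup_t\log L_t^\star>k(3\Delta+2)\Bigr\}\le2^{-k}.
\]
\end{lemma}

\begin{proof}
Put \(F:=W_{\beta_j}-W_{\beta_{j-1}}\) and \(\bar F:=V_{1,W_{\beta_j}}-V_{1,W_{\beta_{j-1}}}\). The reward terms in the two instances of \eqref{eq:scaled} differ by an amount in \([0,\Delta(1-\gamma)]\). By monotonicity of the Bellman operator, \(F\) and \(\bar F\) take values in \([0,\Delta]\). Moreover,
\[
\log(\pi_j^\star/\pi_{j-1}^\star)=F-\bar F,
\qquad F=(\beta_j-\beta_{j-1})\bar r+\gamma P\bar F.
\]
Telescoping gives
\[
\E\log L_\infty^\star=(\beta_j-\beta_{j-1})\,\E\sum_{t=0}^TR_t-F(S_0,A_0)\le\Delta .
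\]
The process \(\log L_t^\star\) is a submartingale bounded in absolute value by \(\Delta T\), and \(1/L_t^\star\) is a martingale with mean one. Let \(\sigma\le\infty\) be the first time that \(\log L_t^\star>2\Delta+2\). Optional stopping gives \(\E\log L_\sigma^\star\le\Delta\) and \(\E(\log L_\sigma^\star)_-\le\E(1/L_\sigma^\star)\le1\). Hence \(\E(\log L^\star_\sigma)_+\le\Delta+1\), and \(\Pr(\sigma<\infty)\le1/2\).

On this event, \(\log L_\sigma^\star\le3\Delta+2\). The lifetime is memoryless, so the argument can be restarted from \((S_\sigma,A_\sigma)\). The event in the lemma requires at least \(k\) successive crossings.
\end{proof}

\subsection{Correctness and Cost}

\begin{lemma}[Number of batches]\label{lem:count}
Each \(\Sigma_j\) is updated at most \(K\) times. The method begins at most \(3J(K+1)\) batches.
\end{lemma}

\begin{proof}
The recursive call in Step~4 changes only matrices with index below \(j-1\). Thus every feature in Step~5 has \(\|\phi_i\|_{\Sigma_{j-1}^{-1}}>1\), and the update multiplies the determinant by at least \(1+\operatorname{tr}(\Sigma_{j-1}^{-1}\widehat\Sigma)>2\). After \(k\) updates, the bound on the trace gives \(2^k\lambda^d\le(\lambda+k/d)^d\). With \(x:=k/d\), this yields \(2^x\le(1+x)/\lambda\le2^{1+x/2}/\lambda\). Therefore \(k\le K\).

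Allowing for an abort, at most \(K+1\) reheatings begin at each rung \(j\ge2\), and none begins at rung one. Charge to each reheating the search batch that triggers it, the last search batch of its recursive call, and its regression batch. Only the last search batch of the top call remains.
\end{proof}

For a search batch, let \(\Pr_\theta\) denote the law of a rollout of \(\pi_{j,\theta}\) from \(\nu\). By a change of measure, the summands of \(\widehat p(\theta)\) and \(\widehat v(\theta)\) have means
\[
p(\theta):={\Pr}_\theta(L_\theta\le M,\ \text{escape}),
\qquad
v(\theta):=\E_\theta\bigl[X_{j,\theta}\mathbf 1(L_\theta\le M,\ \text{no escape})\bigr].
\]
Call a search batch \emph{good} if it is completed and \(|\widehat p-p|\le q\) and \(|\widehat v-v|\le q\) throughout \(\mathcal N\). Call a regression batch, with responses \(Y_i\), \emph{good} if it is completed and
\[
Z:=\frac1n\sum_i\phi_i(Y_i-\phi_i^\top\theta_{j-1})
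\]
is within Euclidean distance \(BHq\) of the mean of its summands.

\begin{lemma}[Invariants]\label{lem:inv}
As long as all batches are good, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Every sampler succeeds with probability at least \(q^J\).
\item \(\theta_j\in\Theta_j\) for every \(j\ge1\).
\item Whenever \(\textsc{Solve}(j,\nu)\) returns \(\theta\), we have \(\E_\nu[Q_j^\star-Q^{\pi_{j,\theta}}_{\tau_j}]\le49BHq\).
\end{enumerate}
\end{lemma}

\begin{proof}
In Step~4 we have \(p(\theta)>q\), so the success probability of \(\nu'\) is at least \(q\) times that of \(\nu\). The recursion has depth at most \(J\), which proves (i). We prove (ii) and (iii) together, by induction along the execution.

\emph{A return in Step~3.} If \(j\ge2\), both \(\bar\theta\) and \(\theta_{j-1}\) lie in \(\Theta_{j-1}\). Lemma~\ref{lem:count} then gives
\[
\|\bar\theta-\theta_{j-1}\|_{\Sigma_{j-1}}^2\le4B^2\lambda+4K\alpha^2=2\kappa^2.
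\]
At known states it follows that \(|\phi^\top\bar\theta-Q_{j-1}^\star|\le2\kappa\), and hence
\begin{equation}\label{eq:hint}
\pi_{j-1}^\star/\pi_{j-1,\bar\theta}\le e^{4/H}.
\end{equation}
For \(j=1\) the two policies coincide, so \eqref{eq:hint} holds in that case too.

Choose \(\theta^\circ\in\mathcal N\) within \(q\kappa/4\) of \(\theta_j\). At every state,
\begin{equation}\label{eq:net}
|\log(\pi_{j,\theta^\circ}/\pi_j^\star)|\le\beta_jq\kappa\le q/H.
\end{equation}
Since \(\E T\le H\), the rollout laws of these two policies are within \(q\) in total variation. By \eqref{eq:pdl} and \eqref{eq:net}, we also have \(Q_j^\star-Q_{\tau_j}^{\pi_{j,\theta^\circ}}\le Hq\kappa\le q\).

The product \(L_{\theta^\circ}\) involves only known states. Thus \eqref{eq:hint} and \eqref{eq:net} give \(L_{\theta^\circ}\le e^{5T/H}\sup_tL_t^\star\). We have \(\Pr(T>H\ell)\le e^{-\ell}\le q\). Lemma~\ref{lem:cover} with \(k=\ell\), transferred by the total-variation bound, therefore yields
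\[
{\Pr}_{\theta^\circ}(L_{\theta^\circ}>M)\le3q.
\]
The test in Step~3 gives \(p(\theta^\circ)\le3q\). Hence \(v(\theta^\circ)\ge\E_{\theta^\circ}X_{j,\theta^\circ}-6q\). The returned \(\theta\) satisfies
\[
\E_\theta X_{j,\theta}\ge v(\theta)\ge v(\theta^\circ)-2q\ge\E_{\theta^\circ}X_{j,\theta^\circ}-8q.
\]
Multiplying by \(6BH\) and adding the suboptimality of \(\theta^\circ\) proves (iii).

\emph{An update in Step~5.} The conditional mean of \(Y_i\) is the \(Q\)-function of \(\pi_{j-1,\theta'}\), which is pointwise at most \(Q_{j-1}^\star\). By (iii), the two differ by at most \(49BHq\) in \(L^1(\nu')\). Therefore \(\|Z\|_2\le49BHq+\epath+BHq\le51BHq\). The first-order condition for least squares over the convex set \(\Theta\) gives
\[
\|\widehat\theta-\theta_{j-1}\|_{\widehat\Sigma}^2\le\langle\widehat\theta-\theta_{j-1},Z\rangle\le102B^2Hq\le\alpha^2 .
\]
Thus the update preserves (ii).
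\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on a history in which all earlier batches are good. By Lemma~\ref{lem:inv}(i) and a Chernoff bound, the next batch exceeds its episode limit with probability at most \(e^{-n/4}\). Without the limit, its \(n\) rollouts are independent and identically distributed.

By Hoeffding's inequality, a search batch violates its accuracy requirement with probability at most \(4|\mathcal N|e^{-2nq^2/M^2}\). In a regression batch, the coordinates of the summands of \(Z\) are bounded by \(4BH\), so the corresponding probability is at most \(2de^{-nq^2/(32d)}\). By the choice of \(n\), the batch fails to be good with probability at most \(\eta/\{3J(K+1)\}\). Lemma~\ref{lem:count} shows that all batches are good with probability at least \(1-\eta\).

On this event the method does not abort. Lemma~\ref{lem:inv}(iii), applied to \(\nu_\circ\), shows that the output \(\pi\) satisfies
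\[
V^\star_{\tau_\star}(s_0)-V^\pi_{\tau_\star}(s_0)\le49BHq/\gamma\le\varepsilon.
\]
The number of episodes is at most \(3J(K+1)\lceil2nq^{-J}\rceil\). This has the stated order, because \(\log(1/q)=O(\iota)\), \(\log M=O\{(1+\Delta)\iota\}\), and \(\log|\mathcal N|=O(d\iota)\). An episode consists of at most \(J\) rollouts, each of expected length at most \(H\). This proves (a).

For (b), change Step~4 as follows. Since \(\widehat p(\theta)>0\), the search batch contains an unknown state. Let \(\nu'\) reset to that state and designate an action with \(\|\phi\|_{\Sigma_{j-1}^{-1}}>1\). Every sampler now succeeds with probability one, and the rest of the proof is unchanged. The cost is at most \(3J(K+1)n\) rollouts.
\end{proof}

\section{Analytic Tools for the Lower Bounds}\label{app:tools}

From here on the constants of Section~\ref{sec:alg} are not used, and we reuse their symbols. Actions are \(\pm1\). A state has \emph{offset} \(t\) if \(\piref(+1\mid s)=1/(1+e^t)\). Put
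\[
\sigma(y):=\frac1{1+e^{-y}},
\qquad
\Psi_t(y):=\log\frac{e^y+e^t}{1+e^t}=\int_0^y\sigma(u-t)\,\mathrm du .
\]
At a state with offset \(t\), scaled action values \(W_+\) and \(W_-\) give the scaled soft value \(W_-+\Psi_t(W_+-W_-)\). The integral extends \(\Psi_t\) holomorphically to \(|\Im y|<\pi\).

The next lemma is a form of the classical inversion formula for the Stieltjes transform \citep{widder}.

\begin{lemma}[Logistic inversion]\label{lem:inversion}
Let \(g\) be holomorphic near the rectangle \(|\Re\zeta|\le M\), \(|\Im\zeta|\le\pi\), real on the real axis, and bounded by \(S\) on the vertical sides. Put \(\widehat g(t):=\pi^{-1}\Im g(t+i\pi)\). For \(y\) in the interior of the rectangle,
\[
\Bigl|g(y)-\int_{-M}^M\sigma(y-t)\widehat g(t)\,\mathrm dt-\frac1{2\pi}\int_{-\pi}^{\pi}g(-M+iu)\,\mathrm du\Bigr|
\le\frac{2S}{e^{M-|\Re y|}-1}.
\]
\end{lemma}

\begin{proof}
Integrate \(g(\zeta)/\{2\pi i(e^{\zeta-y}-1)\}\) around the rectangle. The only pole is \(\zeta=y\), so the integral equals \(g(y)\). At \(\zeta=t\pm i\pi\), the kernel \(1/(e^{\zeta-y}-1)\) equals \(-\sigma(y-t)\). Since \(g(\bar\zeta)=\overline{g(\zeta)}\), the horizontal sides contribute the first integral in the statement. The kernel is within \(1/(e^{M-|\Re y|}-1)\) of zero on the right side, and within the same distance of \(-1\) on the left side. These two sides contribute the second integral and the error.
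\end{proof}

\subsection{Payoffs That Depend on the Temperature}

Rewards cannot depend on the temperature, but soft values do. We use this to encode a prescribed function of \(\beta\) in a transition law.

Let \(\top\) and \(\bot\) be absorbing states with offset zero and rewards \(1-\gamma\) and \(0\). Their scaled values are \(\beta\) and \(0\). For \(t\in\R\), define
\[
\widetilde t:=\log\frac{e^t+e^{-\beta_\star}}{1+e^{t-\beta_\star}}\in(-\beta_\star,\beta_\star).
\]
This change of variable serves only to keep the offsets bounded. It is increasing and fixes zero. It satisfies \(\widetilde\beta\le\beta\) for \(\beta\ge0\), and \(\widetilde\beta\ge\beta-\log2\) for \(0\le\beta\le\beta_\star\).

The \emph{lottery state} with index \(t\) has offset \(\widetilde t\). Action \(+1\) earns \(1-\gamma\) and leads to \(\top\). Action \(-1\) earns zero and leads to \(\bot\). The scaled soft value of this state is \(\Psi_{\widetilde t}(\beta)\), and direct substitution gives
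\begin{equation}\label{eq:mobius}
\Psi_{\widetilde t}(\beta)=\Psi_t(\widetilde\beta)+\Psi_{\beta_\star}(\beta).
\end{equation}

\begin{lemma}[Encoding a function by lotteries]\label{lem:lottery}
Let \(\psi\) be holomorphic on \(|\Im\zeta|<4\) and real on \(\R\), with \(\psi(0)=0\). Suppose that \(\psi'\) decays exponentially in \(|\Re\zeta|\), uniformly on this strip. Put \(\mathsf D\psi(t):=\pi^{-1}\Im\psi'(t+i\pi)\). Then, for all \(\beta\ge0\),
\[
\int_\R\mathsf D\psi(t)\,\mathrm dt=0,
\qquad
\int_\R\Psi_{\widetilde t}(\beta)\,\mathsf D\psi(t)\,\mathrm dt=\psi(\widetilde\beta).
\]
Moreover, \(|\mathsf D\psi(t)|\le\min\{|\psi'(t+i\pi)|,\ \sup_{0\le u\le\pi}|\psi''(t+iu)|\}\).
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:inversion} to \(g=\psi'\) and let \(M\to\infty\). This gives \(\psi'(y)=\int\sigma(y-t)\mathsf D\psi(t)\,\mathrm dt\) for real \(y\). Letting \(y\to\infty\) proves the first identity. Integrating over \(y\in[0,\widetilde\beta]\) and using \eqref{eq:mobius} proves the second. The last bound uses \(\Im\psi'(t)=0\).
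\end{proof}

\subsection{A Binary Choice with Quadratic Soft Value}

Let \(D\) be large; all asymptotic notation below refers to \(D\to\infty\). Put
\[
\omega:=D^{-2},\qquad
\kappa:=\frac\omega\pi\tan(\pi\omega),\qquad
\varphi(t):=\frac{\kappa\sinh^2(\omega t)}{\sinh^2(\omega t)+\cos^2(\pi\omega)},\qquad
Z:=1+\int_{-4D}^{4D}\varphi .
\]
Then \(\kappa\sim\omega^2\) and \(Z-1=O(\omega^4D^3)=o(\omega^2)\). Define a random \emph{move} \(\xi=(\rho,\delta,t)\) as follows.
\begin{itemize}[itemsep=1pt]
\item With probability \(1/Z\), the move is \emph{fine}: \(\rho=(1-\omega^2/2)^{1/2}\), \(\delta=\omega/\rho\), and \(t=0\).
\item Otherwise it is \emph{coarse}: \(\rho=\delta=2^{-1/2}\), and \(t\) has density proportional to \(\varphi\) on \([-4D,4D]\).
\end{itemize}
The rare coarse moves cancel the non-quadratic part of the soft value of a fine move.

\begin{lemma}[Quadratic soft value]\label{lem:quad}
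Define
\[
\mathcal E(y):=\E_\xi\bigl[\Psi_t(2\rho\delta y)-\rho\delta y\bigr]-\frac{\kappa y^2}{2Z}.
\]
This function is even and holomorphic on \(|\Im y|<\pi\), and \(\mathcal E(0)=0\). For large \(D\), it satisfies \(|\mathcal E'(y)|\le e^{-2D}\) whenever \(|\Re y|\le D\) and \(|\Im y|\le1\).
\end{lemma}

\begin{proof}
We have \(\Psi_t(y)-y/2=\log\{\cosh((y-t)/2)/\cosh(t/2)\}\), and \(\varphi\) is even. Hence \(\mathcal E\) is even. Let \(g(\zeta):=\kappa\zeta-\omega\tanh(\omega\zeta)\). Differentiating, and using \(\int_{-4D}^{4D}\{\sigma(-t)-1/2\}\varphi(t)\,\mathrm dt=0\), gives
\[
Z\mathcal E'(y)=\int_{-4D}^{4D}\{\sigma(y-t)-\sigma(-t)\}\varphi(t)\,\mathrm dt-\{g(y)-g(0)\}.
\]
On the other hand,
\[
\widehat g(t)=\kappa-\frac\omega\pi\,\frac{\sin(2\pi\omega)}{\cosh(2\omega t)+\cos(2\pi\omega)}=\varphi(t).
\]
Apply Lemma~\ref{lem:inversion} at \(y\) and at \(0\), with \(M=4D\) and \(S=1\), and subtract. This gives \(|\mathcal E'(y)|\le4/(e^{3D}-1)\).
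\end{proof}

Define
\[
G:=\E\rho^2+\frac\kappa Z,\qquad
h:=\frac\kappa{ZG},\qquad
v:=\frac{\E\delta^2}2,\qquad
f(A):=(1-h)A+hA^2 .
\]
Then \(G-1\sim\omega^2/2\), \(h\sim\omega^2\), and \(v\sim\omega^2/2\). Suppose that action \(a\) has scaled value \(A(\rho m+a\delta u)^2/2\), where \(m\in\R\) and \(u\in\{\pm1\}\), at a state with offset \(t\). The scaled soft value, averaged over \(\xi\), is
\begin{equation}\label{eq:riccati}
\E_\xi\Bigl[\frac A2(\rho^2m^2+\delta^2)+\Psi_t(2\rho\delta Amu)-\rho\delta Amu\Bigr]
=Gf(A)\frac{m^2}2+vA+\mathcal E(Am).
\end{equation}

\section{The Hard Family}\label{app:family}

Assume \(H\ge D^{14}\), and put
\[
q:=1-\frac1{\gamma G},\qquad
\chi:=\frac{\gamma qG}{G-1}=\frac{\gamma G-1}{G-1},\qquad
T:=\lceil D/q\rceil,\qquad
n:=\lceil64D^4\rceil,\qquad
L:=\sqrt{8D}.
\]
Uniformly over such \(\gamma\), we have \(q\sim\omega^2/2\), \(\chi\to1\), \(T\sim2D^5\), \(hT\sim2D\), and \(h^2T\to0\). Also \(\chi\le\gamma\).

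\begin{lemma}[From amplitudes to hardness]\label{lem:hard}
There are absolute constants \(D_0\) and \(C_\ast\ge1\) with the following property. Let \(D_0\le D\le\beta_\star/4\), \(\Lambda\ge C_\ast D\), \(\min\{d,B,H\}\ge D^{14}\), and \(\varepsilon\le\tau_\star/100\). Let \(A_0,\dots,A_T\) be holomorphic on \(|\Im\zeta|<\Lambda\), real on \(\R\), and zero at the origin. Suppose that:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item \(|A_k'(\zeta)|\le64\Lambda^{-1}\exp(-|\Re\zeta/\Lambda-c_k|)\) on this strip, for real numbers \(c_k\) with \(|c_{k+1}-c_k|\le h\);
\item \(A_k(\widetilde\beta)=f\{A_{k+1}(\widetilde\beta)\}\) for all \(\beta\in\mathcal I\) and \(k<T\);
\item \(A_k(\widetilde\beta_\star)\ge0.9\) for all \(k\).
\end{enumerate}
Then \(N(\mathcal I)\ge e^{D/2}\). The bound holds on problems with two actions, known deterministic rewards, and \(\log(1/\piref)\le\beta_\star+1\).
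\end{lemma}

\begin{proof}
\emph{Step 1: lottery densities.} Define
\[
F_k:=\sum_{l=k+1}^TvG^{k-l}A_l,\qquad
U_{k,m}:=\frac{m^2}2A_k+F_k,\qquad
p_k(t):=\frac1{16\Lambda}e^{-|t/\Lambda-c_k|/8}.
\]
Thus \(GF_k=F_{k+1}+vA_{k+1}\). Each \(p_k\) is a probability density, and \(p_{k+1}\le e^{h/8}p_k\le\sqrt G\,p_k\) for large \(D\). Hence
\[
\bar p_k:=\frac{Gp_k-p_{k+1}}{G-1}\ge\frac{p_k}2
\]
is also a probability density. Set
\begin{align*}
p^{\mathrm{stop}}_{k,m}&:=p_k+\chi^{-1}\,\mathsf DU_{k,m},
&&k\le T,\ |m|\le L+1,\\
p^{\mathrm{leak}}_{k,m}&:=\bar p_k-(G\gamma q)^{-1}\,\mathsf D\{\mathcal E(mA_{k+1})\},
&&k<T,\ |m|\le L.
\end{align*}
We check that both are probability densities. For \(|u|<4\), hypothesis (i) and Cauchy's estimate on a disc of radius \(\Lambda/2\) give
\[
|A_k'(t+iu)|=O\{p_k(t)\},\qquad|A_k''(t+iu)|=O\{p_k(t)/\Lambda\}.
\]
Also \(\sum_{l>k}vG^{k-l}p_l\le p_k\,v/(\sqrt G-1)=O(p_k)\). Lemma~\ref{lem:lottery} therefore gives \(|\mathsf DU_{k,m}|=O(D/\Lambda)\,p_k\). Choose \(C_\ast\) so that this is at most \(\chi p_k\). Then \(p^{\mathrm{stop}}_{k,m}\ge0\).

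Integrating (i) shows that \(|A_k|\le128\) on \(\R\), and that \(|A_k(t+iu)-A_k(t)|\le256/\Lambda\) for \(|u|<4\). For large \(D\), the point \(mA_{k+1}(t+iu)\) thus lies in the region where Lemma~\ref{lem:quad} bounds \(\mathcal E'\). Lemma~\ref{lem:lottery} and the chain rule give
\begin{equation}\label{eq:leak}
|p^{\mathrm{leak}}_{k,m}-\bar p_k|=O(e^{-2D}L/q)\,p_k\le e^{-D}p_k .
\end{equation}
In particular, \(p^{\mathrm{leak}}_{k,m}\ge0\). Both functions integrate to one by Lemma~\ref{lem:lottery}.

\emph{Step 2: the MDPs.} The states are \(s_0\), \(\top\), \(\bot\), the lottery states, and \emph{core states} \((k,x,\xi)\). Here \(0\le k<T\), the vector \(x\in\R^n\) has \(\|x\|_2\le2\), and \(\xi=(\rho,\delta,t)\) is a move. A core state has offset \(t\), and \(s_0\) has offset zero. Rewards at these states are zero. All offsets are at most \(\beta_\star\) in absolute value, which gives the bound on \(\piref\).

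Some state-action pairs carry a \emph{label}. The pair \((s_0,+1)\) has label \((0,0)\). Action \(a\) at \((k,x,\xi)\) has label
\[
(k+1,\ \rho x+a\delta e_i),
\]
where \(i\) is the first coordinate that minimizes \(|x_i|\). Since \(|x_i|\le2/\sqrt n\le\omega/4\), the squared norm of the new vector is at most \(4\rho^2+\delta^2+\rho\delta\omega/2\). This is at most \(4\) for both kinds of move.

For \(w\in\{\pm1\}^n\), define \(\mathcal M_w\) by the following transitions from a pair with label \((k,x)\), where \(m:=\langle x,w\rangle\).
\begin{itemize}[itemsep=1pt]
\item If \(k<T\) and \(|m|\le L\), then with probability \(1-q\) go to \((k,x,\xi)\) with a fresh move \(\xi\). With probability \(q\), go to a lottery whose index has density \(p^{\mathrm{leak}}_{k,m}\).
\item Otherwise, with probability \(\chi/\gamma\) go to a lottery whose index has density \(p^{\mathrm{stop}}_{k,m}\). With the remaining probability, go to \(\bot\).
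\end{itemize}
The core states of \(\mathcal M_w\) are those with \(|\langle x,w\rangle|\le L\). Every label therefore has \(|m|\le L+1\), so these rules are well defined.

The null problem \(\mathcal M_\varnothing\) has all core states. It uses the first rule with density \(\bar p_k\) whenever \(k<T\), and the second rule with density \(p_T\) when \(k=T\). In every problem, the pair \((s_0,-1)\) uses the second rule with density \((p_0+p^{\mathrm{stop}}_{0,0})/2\).

\emph{Step 3: exact realizability.} Fix \(\beta\in\mathcal I\), and evaluate \(A_k,F_k,U_{k,m}\) at \(\widetilde\beta\). Put
\[
b_k:=\chi\int\Psi_{\widetilde t}(\beta)p_k(t)\,\mathrm dt\in[0,\beta].
\]
We claim that, at a pair with label \((k,x)\),
\begin{equation}\label{eq:value}
W_\beta=b_k+U_{k,\langle x,w\rangle}\ \text{ in }\mathcal M_w,
\qquad W_\beta=b_k\ \text{ in }\mathcal M_\varnothing .
\end{equation}
We verify \eqref{eq:scaled} in \(\mathcal M_w\) by backward induction on \(k\). Under the second rule, Lemma~\ref{lem:lottery} shows that its right side is \(b_k+U_{k,m}\). Under the first rule, we have \(\gamma(1-q)=1/G\). By \eqref{eq:riccati} with \(u=w_i\), together with (ii), the core successors contribute
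\[
\frac1G\Bigl\{b_{k+1}+F_{k+1}+GA_k\frac{m^2}2+vA_{k+1}+\mathcal E(mA_{k+1})\Bigr\}
=U_{k,m}+\frac{b_{k+1}+\mathcal E(mA_{k+1})}G .
\]
Since \(\gamma q\bar p_k=\chi(p_k-p_{k+1}/G)\), Lemma~\ref{lem:lottery} shows that the lotteries contribute
\[
b_k-\frac{b_{k+1}+\mathcal E(mA_{k+1})}G .
\]
The sum is \(b_k+U_{k,m}\). The same calculation with all amplitudes set to zero treats \(\mathcal M_\varnothing\). This proves \eqref{eq:value}. In every problem we also have \(W_\beta(s_0,-1)=b_0+F_0/2\).

Give a pair with label \((k,x)\) the feature \(\frac15e_k\otimes(1,xx^\top)\), which has norm at most one. Add an indicator coordinate for \((s_0,-1)\), and another for the pairs that earn \(1-\gamma\), whose \(Q\)-value is one. All remaining pairs have feature zero and value zero. These features depend on neither \(w\) nor \(\beta\), and their dimension is \(O(Tn^2)=O(D^{13})\).

By \eqref{eq:value}, the function \(Q^\star_{1/\beta}\) is linear. The \(k\)th block of its parameter is \(5\beta^{-1}(b_k+F_k,\ A_kww^\top/2)\) in \(\mathcal M_w\), and \(5\beta^{-1}(b_k,0)\) in \(\mathcal M_\varnothing\). Hypothesis (i) and \(\widetilde\beta\le\beta\) give \(|A_k|+|F_k|=O(\beta)\). The parameter norm is thus \(O(n\sqrt T)=O(D^{13/2})\), uniformly in \(\beta\). After padding the features with zeros, Conditions~\ref{c1}--\ref{c2} hold with \(\epath=0\).

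\emph{Step 4: a successful learner distinguishes the problems.} At the target, (iii) gives
\[
F_0\ge0.9\,\frac v{G-1}\,(1-G^{-T})\ge0.8
\]
for large \(D\). The optimal probability of action \(+1\) at \(s_0\) is \(\sigma(F_0/2)>0.59\) in every \(\mathcal M_w\), and \(\sigma(-F_0/2)<0.41\) in \(\mathcal M_\varnothing\). By \eqref{eq:pdl} and Pinsker's inequality, an error of \(0.09\) in this probability costs at least \(2(0.09)^2\tau_\star>\varepsilon\). If a learner succeeds with probability \(2/3\), then the event \(\{\widehat\pi(+1\mid s_0)>1/2\}\) has probability at least \(2/3\) under each \(\mathcal M_w\), and at most \(1/3\) under \(\mathcal M_\varnothing\).

\emph{Step 5: the problems are hard to distinguish.} Couple the runs on \(\mathcal M_w\) and \(\mathcal M_\varnothing\), using the same internal randomness and a maximal coupling of each transition. The two kernels agree at unlabeled pairs. By \eqref{eq:leak}, their total-variation distance at label \((k,x)\) is at most
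\[
\mathbf 1(k=T)+\mathbf 1(k<T)\bigl\{\mathbf 1(|\langle x,w\rangle|>L)+e^{-D}\bigr\}.
\]
The probability that the runs ever differ is at most the expected sum of this quantity along the null run.

Now draw \(w\) uniformly. The law of the null run does not depend on \(w\). For each \(x\) with \(\|x\|_2\le2\), Hoeffding's inequality gives \(\Pr_w(|\langle x,w\rangle|>L)\le2e^{-L^2/8}=2e^{-D}\). A null episode plays at most \(T\) labeled pairs with \(k<T\). Whatever actions are chosen, it reaches level \(T\) with probability at most \((1-q)^T\le e^{-D}\).

Over \(N\le e^{D/2}\) episodes, the runs therefore differ with average probability at most \(N(3T+1)e^{-D}\). This is less than \(1/3\) for large \(D\), so by Step~4 no such learner succeeds.
\end{proof}

\section{Proofs of the Lower Bounds and the Square-Root Law}\label{app:waves}

\subsection{A Traveling Front}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
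Take \(D:=\sqrt{\beta_\star/(5C_\ast)}\) and \(\Lambda:=C_\ast D\). Condition~\ref{l1} gives the parameter requirements of Lemma~\ref{lem:hard}. For \(|\Im\zeta|<\Lambda\), put \(z:=e^{\zeta/\Lambda}\), so that \(\Re z>0\). Define
\[
A_T:=\frac{z-1}{z+1},\qquad A_k:=f(A_{k+1}),\qquad c_k:=h(T-k).
\]
Since \(f\) maps the open unit disc into itself, each \(A_k\) is holomorphic with \(|A_k|<1\). Each is real on \(\R\) and vanishes at zero. Hypothesis (ii) holds for every \(\beta>0\).

To verify (i), consider the odds \(o_k:=A_k/(1-A_k)\), for which \(o_T=(z-1)/2\). The identity \(1-f(A)=(1-A)(1+hA)\) gives
\[
o_k=o_{k+1}\,\frac{1-h+hA_{k+1}}{1+hA_{k+1}},
\qquad
o_k'=o_{k+1}'\,\frac{1-h+2hA_{k+1}}{(1+hA_{k+1})^2}.
\]
Both fractions equal \(1-h+O(h^2)\), uniformly on the unit disc. Put \(u:=e^{-c_k}|z|=\exp(\Re\zeta/\Lambda-c_k)\). Because \(h^2T\to0\), for large \(D\) we obtain
\[
|o_k|\ge\tfrac14e^{-c_k}|z-1|,
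\qquad
|A_k'|=|o_k'|\,|1-A_k|^2\le\frac u\Lambda\,|1-A_k|^2 .
\]
If \(u\le2\), then \(|A_k'|\le4u/\Lambda\le16\min(u,1/u)/\Lambda\). If \(u>2\), then \(|z|>2\), so \(|o_k|\ge u/8\) and \(|1-A_k|\le1/|o_k|\le8/u\). In that case \(|A_k'|\le64/(u\Lambda)\). This proves (i).

Finally, \(\widetilde\beta_\star\ge\beta_\star-\log2\ge4D\Lambda\). At this point all amplitudes lie in \([0,1)\), and
\[
1-A_k\le(1+h)^T(1-A_T)\le e^{3D}\cdot2e^{-4D}.
\]
This proves (iii). Lemma~\ref{lem:hard} gives \(N((0,\infty))\ge e^{D/2}\).
\end{proof}

\subsection{A Front Hidden in a Gap}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Upper bounds.} For the whole path, apply Theorem~\ref{thm:upper}(a) with \(\lceil\sqrt{\beta_\star}\rceil\) equally spaced rungs. For a given ladder, start at zero and repeatedly select the first rung that is at least \(\sqrt{\beta_\star}\) beyond the last selection, taking \(\beta_\star\) when there is none. This selects at most \(\sqrt{\beta_\star}+1\) rungs, with gaps at most \(\sqrt{\beta_\star}+\Delta\). Apply Theorem~\ref{thm:upper}(a) to them.

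\emph{Lower bounds.} The problems of Theorem~\ref{thm:path} are realizable on every ladder, so \(\log N(\mathcal I)\ge c\sqrt{\beta_\star}\). It remains to obtain the term involving \(\Delta\). Put \(\Lambda:=\Delta/\{4\log(8J)\}\) and \(D:=\Lambda/C_\ast\le\beta_\star/4\). If \(D\) is below an absolute constant, this term is dominated by \(\sqrt{\beta_\star}\). We may therefore assume that \(D\) is large.

The points \(0=\widetilde\beta_0<\dots<\widetilde\beta_J\) have a gap of length at least \(\Delta-\log2\ge\Delta/2\). Let \(\zeta_0\) be its midpoint. Put \(z:=e^{(\zeta-\zeta_0)/\Lambda}\), and let \(z_j\) be the value of \(z\) at \(\zeta=\widetilde\beta_j\). There are at most \(J\) points on each side of the gap. Those on the left have \(z_j\le1/(8J)\), and those on the right have \(z_j\ge8J\). Define
\[
\Pi_-:=\prod_{\text{left}}\frac{z-z_j}{z+z_j},\qquad
\Pi_+:=\prod_{\text{right}}\frac{z_j-z}{z_j+z},\qquad
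A:=\frac{z\Pi_-}{z\Pi_-+\Pi_+}.
\]
On \(|\Im\zeta|<\pi\Lambda/2\) we have \(\Re z>0\), so every factor has modulus at most one. Consequently,
\[
|1-\Pi_-|\le\sum_{\text{left}}\frac{2z_j}{|z|}\le\frac1{4|z|},
\qquad
|1-\Pi_+|\le\sum_{\text{right}}\frac{2|z|}{z_j}\le\frac{|z|}4 .
\]
Since \(|1+z|\ge(1+|z|)/\sqrt2\), the denominator of \(A\) has modulus at least \((1+|z|)/3\). Thus \(A\) is holomorphic on this strip, with \(|A|\le3|z|\) and \(|1-A|\le3/|z|\). Cauchy's estimate on discs of radius \(\Lambda/2\) gives
\[
|A'(\zeta)|\le10\Lambda^{-1}\exp(-|\Re\zeta-\zeta_0|/\Lambda),\qquad|\Im\zeta|<\Lambda .
\]
Take \(A_k:=A\) and \(c_k:=\zeta_0/\Lambda\) for every \(k\), so that hypothesis (i) of Lemma~\ref{lem:hard} holds. The function \(A\) is real on \(\R\). It equals zero at the points left of the gap, including the origin, and one at the points right of the gap, including \(\widetilde\beta_\star\). Both values are fixed by \(f\), so (ii) and (iii) hold. Lemma~\ref{lem:hard} gives
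\[
\log N(\mathcal I)\ge\frac D2=\frac{\Delta}{8C_\ast\log(8J)}.
\]
Averaging the two lower bounds completes the proof.
\end{proof}

\end{document}
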